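\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\veps}{\varepsilon}
\newcommand{\vt}{\vartheta}
\newcommand{\mah}{\mathfrak{m}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\dE}{\mathbb{E}}
\newcommand{\dP}{\mathbb{P}}
\newcommand{\oQ}{\overline{Q}}
\newcommand{\liml}{\xrightarrow{\ \mathcal{L}\ }}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{lem}{Lemma}[section]
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]

\begin{document}
\title[Adaptive tracking with arbitrary zeros]
{On the asymptotic behavior of least squares adaptive tracking for ARX processes with arbitrary zeros}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The asymptotic theory of least squares adaptive tracking rests on the minimum phase condition. We remove this condition. For every scalar ARX process with unit delay, we show that the tracking error is asymptotically an all-pass filter of the noise and that its mean square converges almost surely. Outside an explicit exceptional set of plants, the limit is the noise variance times the squared Mahler measure of the input polynomial. Zeros on the unit circle leave the tracking optimal, and such a zero of multiplicity $m$ adds $m^2$ to the constant in the logarithm law. Finally, for a plant with first-order autoregressive noise, we obtain the limit of the Durbin-Watson statistic in the unit root and explosive cases. For almost every value of the serial correlation, no controller has a smaller cost than the least squares regulator.
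\end{abstract}

\maketitle

\section{Introduction and Motivation}

The self-tuning regulator of {\AA}str\"om and Wittenmark \cite{AW} estimates an ARX model by least squares and chooses the input as if the estimate were exact. Guo and Chen \cite{GC} proved that it is stable and optimal. Guo \cite{Guo95} found the logarithm law for its excess cost, and Bercu \cite{Bercu} and Bercu and V\'azquez \cite{BV} obtained sharp limit theorems for the estimator. Recently, Liu \cite{Liu} treated an unknown input gain without modifying the estimates. All these works assume that the plant is minimum phase, and they use this to bound the inputs by the outputs. Otherwise, the minimum variance controller is known to produce unbounded inputs, which has led to other designs \cite{Peterka}. We have found no result describing what the least squares regulator itself does in that case, not even whether it keeps the output under control.

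The work of Bercu, Portier and V\'azquez \cite{BPV} on the Durbin-Watson statistic, continued in \cite{BPV2}, shows why this matters. They consider a plant disturbed by an autoregressive noise with parameter $\rho$, and they whiten this noise by enlarging the model. The input polynomial of the enlarged model is $1-\rho z$, so their assumption $|\rho|<1$ is precisely the minimum phase condition. It excludes drifting and explosive disturbances. For these, a large input is not a defect of the design, since any controller needs one to cancel the disturbance.

We therefore study the $\mathrm{ARX}(p,q)$ process, with $p,q\geq 1$, defined for $n\geq 0$ by
\begin{equation}\label{ARX}
A(R)X_{n+1}=b\,B(R)U_n+V_{n+1}.
\end{equation}
Here $R$ is the backward shift, $b\neq 0$ is the gain, and
$$A(z)=1-a_1z-\cdots-a_pz^p,\qquad B(z)=1+b_1z+\cdots+b_qz^q$$
are \emph{arbitrary} real polynomials. The initial values are deterministic. The noise $(V_n)$ is a martingale difference sequence for a filtration $(\cF_n)$, with $\dE[V_{n+1}^2|\cF_n]=\sigma^2>0$. We say that it has a conditional moment of order $a$ if $\sup_n\dE[|V_{n+1}|^a|\cF_n]<\infty$ a.s. The output has to track a bounded predictable trajectory $(x_n)$. For a polynomial $P$ with $P(0)=1$, the Mahler measure is
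$$\mah(P)=\exp\Bigl(\frac1{2\pi}\int_0^{2\pi}\log|P(e^{it})|\,dt\Bigr)=\prod_{P(z)=0}\max\bigl(1,|z|^{-1}\bigr),$$
where zeros are counted with multiplicity. Our main result is the formula
\begin{equation}\label{MAIN}
\lim_{n\to\infty}\frac1n\sum_{k=1}^n(X_k-x_k)^2=\sigma^2\,\mah(B)^2\qquad\text{a.s.}
\end{equation}
It holds under an explicit generic condition on the plant, which is automatic when the unstable zeros come from the disturbance. For \emph{every} plant, the limit exists and equals $\sigma^2\mah(K)^2$ for a divisor $K$ of $B$. Thus the output always has a bounded mean square, even when the input grows exponentially.

The closest earlier results concern autoregressions without control. Lai and Wei \cite{LW83} analyzed least squares with arbitrary roots, and Fuller and Hasza \cite{FH} and Wei \cite{Wei} computed the effect of unit and explosive roots on prediction. Our constants are the closed loop counterparts of theirs. The reflection of unstable roots is familiar from Kalman filtering \cite{KS}, and the Mahler measure from feedback over noisy channels \cite{Elia}. In closed loop, however, the prediction errors themselves drive the unstable modes, and the regressors have no known growth rate to start from. Two pathwise facts deal with this. Lemma \ref{L-KEY} bounds the output without any stability assumption, and identity \eqref{SZEGO} links the least squares weights to Szeg\H{o}'s extremal problem.

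Section 2 describes the regulator. Section 3 contains the main theorems and Section 4 the logarithm law. Section 5 returns to the Durbin-Watson statistic, and Section 6 gives examples. The proofs are gathered in three appendices.

\section{Estimation and Adaptive Control}

We treat two settings together. With \emph{known gain}, as in \cite{BPV}, we take $b=1$, $d=p+q$, $Y_{n+1}=X_{n+1}-U_n$ and
$$\vt^t=(a_1,\dots,a_p,b_1,\dots,b_q),\quad \Phi_n^t=(X_n,\dots,X_{n-p+1},U_{n-1},\dots,U_{n-q}).$$
With \emph{unknown gain}, we take $d=p+q+1$, $Y_{n+1}=X_{n+1}$ and
$$\vt^t=(a_1,\dots,a_p,b,bb_1,\dots,bb_q),\quad \Phi_n^t=(X_n,\dots,X_{n-p+1},U_{n},\dots,U_{n-q}).$$
In both cases $Y_{n+1}=\vt^t\Phi_n+V_{n+1}$. Starting from any fixed $\wh\vt_0$, the least squares estimator is
\begin{equation}\label{LS}
\wh\vt_{n+1}=\wh\vt_n+S_n^{-1}\Phi_n\bigl(Y_{n+1}-\wh\vt_n^{\,t}\Phi_n\bigr),\qquad S_n=I_d+\sum_{k=0}^n\Phi_k\Phi_k^t.
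\end{equation}
With known gain, the control is the unmodified law
\begin{equation}\label{CONTROL}
U_n=x_{n+1}-\wh\vt_n^{\,t}\Phi_n.
\end{equation}
With unknown gain, we avoid division by zero through a vanishing correction of the type used in \cite{LZ}, \cite{Guo95}. Let $e$ be the basis vector such that $e^t\vt=b$. Let $s_n=\pm1$ be the sign of $e^t\wh\vt_n$, with $s_n=1$ at zero, and let $\eta_n=1/\log(n+3)$. The control $U_n$ is the solution of
\begin{equation}\label{CONTROLU}
(\vt_n^*)^t\Phi_n=x_{n+1},\qquad \vt_n^*=\wh\vt_n+s_n\eta_n\frac{S_{n-1}^{-1}e}{(e^tS_{n-1}^{-1}e)^{1/2}}.
\end{equation}
No excitation is added in either setting. Put
$$\pi_n=(\vt-\wh\vt_n)^t\Phi_n,\qquad \pi_n^*=X_{n+1}-x_{n+1}-V_{n+1},$$
$$g_n=\Phi_n^tS_{n-1}^{-1}\Phi_n,\qquad Q_n=(\wh\vt_n-\vt)^tS_{n-1}(\wh\vt_n-\vt).$$
With known gain $\pi_n^*=\pi_n$, and with unknown gain $\pi_n^*=(\vt-\vt_n^*)^t\Phi_n$. By the Cauchy-Schwarz inequality, in both cases
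\begin{equation}\label{PISTAR}
|\pi_n^*-\pi_n|\leq\eta_n\sqrt{g_n},\qquad (\pi_n^*)^2\leq2(1+Q_n)g_n.
\end{equation}

\section{Almost sure convergence}

We call a sequence \emph{tempered} if it is $O(n^c)$ for some $c$, and \emph{slow} if it is $O(n^\delta)$ for every $\delta>0$. We factor $B=B_uB_cB_s$ into polynomials with constant term $1$, whose zeros satisfy $|z|<1$, $|z|=1$ and $|z|>1$ respectively. The minimum phase condition is $B_u=B_c=1$. Set
$$\omega_n=1+\max_{1\leq k\leq n+1}x_k^2+\max_{1\leq k\leq n}V_k^2,\qquad \oQ_n=1+\max_{0\leq k\leq n}Q_k.$$
The starting point is a deterministic bound, valid for any real sequences $(V_n)$ and $(x_n)$.

\begin{lem}\label{L-KEY}
There is a constant $C$, depending only on the plant and the initial values, such that for all $n\geq0$,
\begin{equation}\label{KEY}
\max_{0\leq k\leq n}(\pi_k^*)^2\leq C\,\omega_n\bigl(\oQ_n\log(n+3)\bigr)^{4d+8}.
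\end{equation}
If $(V_n)$ and $(x_n)$ are tempered, then so is $(X_n)$.
\end{lem}
\noindent{\bf Proof.} See Appendix A.\hfill$\square$

\medskip
Assume from now on that $(V_n)$ has a conditional moment of order $>2$, so that it is a.s. tempered. The real polynomials $P$ for which $P(R)U_n$ is tempered form an ideal. By Lemma \ref{L-KEY} and \eqref{ARX}, this ideal contains $B$. It also contains $B_u$, because the Taylor coefficients of $1/(B_cB_s)$ are tempered. Its generator $K$, normalized by $K(0)=1$, is a possibly random divisor of $B_u$. We call it the \emph{explosive factor}: it collects the modes along which the input grows exponentially.

For a real divisor $L(z)=\prod_i(1-z/z_i)$ of $B_u$, let $L^*(z)=\prod_i(1-\overline z_iz)$. We define
$$H(z)=\frac{K(z)}{K^*(z)}=\sum_{j\geq0}H_jz^j.$$
This filter is causal and stable, $H_0=1$, and $|H(z)|=\mah(K)$ on the unit circle. We put $V_k=0$ for $k\leq0$.

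\begin{thm}\label{T-MAIN}
Assume that $(V_n)$ has conditional moments of all orders. Then, for all $A$ and $B$, and with known or unknown gain,
\begin{equation}\label{ALLPASS}
\lim_{n\to\infty}\frac1n\sum_{k=1}^n\bigl(X_k-x_k-H(R)V_k\bigr)^2=0\qquad\text{a.s.}
\end{equation}
Consequently,
\begin{equation}\label{COST}
\lim_{n\to\infty}\frac1n\sum_{k=1}^n(X_k-x_k)^2=\sigma^2\mah(K)^2\leq\sigma^2\mah(B)^2\qquad\text{a.s.}
\end{equation}
and the empirical autocorrelations of $(X_n-x_n)$ at all nonzero lags tend to zero a.s.
\end{thm}
\noindent{\bf Proof.} See Appendix A.\hfill$\square$

\medskip
It remains to identify $K$. We call the plant \emph{non-resonant} if
\begin{equation}\label{NR}
A(z_0)L(z_0)\neq L^*(z_0)
\end{equation}
for every real divisor $L$ of $B_u$ with $L(0)=1$ and every zero $z_0$ of $B_u/L$.

\begin{thm}\label{T-K}
In the setting of Theorem \ref{T-MAIN}, assume that the plant is non-resonant. Assume also that $(x_n)$ is deterministic, or that $\sum_{k\leq n}x_k^2=o(n)$ a.s. Then $K=B_u$ a.s. and \eqref{MAIN} holds. In particular, the cost equals its minimum $\sigma^2$ if and only if $B$ has no zero in the open unit disc.
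\end{thm}
\noindent{\bf Proof.} See Appendix A.\hfill$\square$

\begin{rem}\label{R-NR}
For a given $B$, the resonant polynomials $A$ form a finite union of proper affine subspaces. Since $L^*$ has no zero in the unit disc, \eqref{NR} holds whenever $A(z_0)L(z_0)=0$. So if $B_u$ has a single zero, or a single conjugate pair, of any multiplicity, the condition reduces to $A(z_0)\neq1$. This is implied by the usual controllability assumption that $A-1$ and $B$ are coprime. We do not know whether $K=B_u$ for resonant plants.
\end{rem}

\begin{cor}\label{C-DIST}
Suppose that $A_0(R)X_{n+1}=bB_0(R)U_n+\veps_{n+1}$ and $D(R)\veps_n=V_n$. Here $B_0$ has no zero in the open unit disc and $D$ is any real polynomial with $D(0)=1$. Apply the regulator to the model \eqref{ARX} with $A=DA_0$ and $B=DB_0$. If $(V_n)$ and $(x_n)$ are as in Theorem \ref{T-K}, the cost converges a.s. to $\sigma^2\mah(D)^2$.
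\end{cor}
\noindent{\bf Proof.} The polynomial $A$ vanishes at every zero of $B_u$, so the plant is non-resonant. Moreover $\mah(B)=\mah(D)$.\hfill$\square$

\begin{rem}
By Theorem \ref{T-MAIN}, the tracking error is asymptotically white even when its variance is far from optimal. Its autocorrelations cannot reveal an unstable zero, although the input then diverges.
\end{rem}

\section{Logarithm law}

Zeros on the unit circle do not contribute to $\mah(B)$. Their effect appears at the next order, and moments of order $>2$ are enough to study it.

\begin{thm}\label{T-OPT}
Assume that $B_u=1$ and that $(V_n)$ has a conditional moment of order $>2$. Then, with known or unknown gain,
\begin{equation}\label{OPT}
\sum_{k=0}^n(\pi_k^*)^2=O\bigl(\omega_n(\log n)^{8d+17}\bigr)=o(n)\qquad\text{a.s.}
\end{equation}
\end{thm}

For the exact law, we take the gain to be known and the plant to be \emph{controllable}, meaning that $A-1$ and $B$ are coprime and $(a_p,b_q)\neq(0,0)$. This is the assumption used in \cite{Guo95}. Let $m_\lambda$ be the multiplicity of a zero $\lambda$ of $B_c$, conjugate zeros being counted separately, and let
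$$\kappa=p+q+\sum_{\lambda}m_\lambda^2.$$

\begin{thm}\label{T-LOG}
In the setting of Theorem \ref{T-OPT}, assume that the gain is known, that the plant is controllable and that $\sum_{k\leq n}x_k^2=o(n)$ a.s. Then
\begin{equation}\label{RATE}
\|\wh\vt_n-\vt\|^2=O\Bigl(\frac{\log n}n\Bigr),\qquad\sum_{k=0}^n\pi_k^2=O(\log n)\qquad\text{a.s.}
\end{equation}
If moreover $\sum_{k\leq n}x_k^2$ is a.s. slow, then
\begin{equation}\label{LOGLAW}
\lim_{n\to\infty}\frac1{\log n}\sum_{k=1}^n(X_k-x_k-V_k)^2=\kappa\,\sigma^2\qquad\text{a.s.}
\end{equation}
\end{thm}
\noindent{\bf Proof.} Both theorems are proved in Appendix B.\hfill$\square$

\begin{rem}
For $B_c=1$, \eqref{LOGLAW} is the law of Guo \cite{Guo95}. The term $\sum m_\lambda^2$ has the form found by Wei \cite{Wei} for unstable autoregressions without control. Here it is produced by the zeros of the plant, and the poles play no role.
\end{rem}

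\section{On the Durbin-Watson statistic}

Consider the model of \cite{BPV}, now with any real $\rho$:
\begin{equation}\label{BPVMODEL}
X_{n+1}=\theta^t\varphi_n+U_n+\veps_{n+1},\qquad\veps_{n+1}=\rho\,\veps_n+V_{n+1}.
\end{equation}
Here $\varphi_n^t=(X_n,\dots,X_{n-p+1})$ and $\veps_0=X_0-\theta^t\varphi_{-1}-U_{-1}$. This is an $\mathrm{ARX}(p+1,1)$ process with known gain, $B(z)=1-\rho z$ and $A(z)=(1-\rho z)(1-\theta_1z-\cdots-\theta_pz^p)$. We use the control \eqref{CONTROL}.

As in \cite{BPV}, $\wh\theta_n$ consists of the Taylor coefficients of orders $1$ to $p$ of $1-\wh A_n/\wh B_n$, where $\wh A_n$ and $\wh B_n$ are built from $\wh\vt_n$. It is a polynomial function of $\wh\vt_n$. With $\wh\veps_0=X_0$ and $\wh\veps_k=X_k-U_{k-1}-\wh\theta_n^{\,t}\varphi_{k-1}$, the Durbin-Watson statistic is
$$\wh D_n=\frac{\sum_{k=1}^n(\wh\veps_k-\wh\veps_{k-1})^2}{\sum_{k=0}^n\wh\veps_k^{\,2}}.$$
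It is shown in \cite{BPV} that $\wh D_n\to2(1-\rho)$ a.s. when $0<|\rho|<1$. Let $W$ be a standard Brownian motion.

\begin{thm}\label{T-DW}
Assume that $\sum_{k\leq n}x_k^2=o(n)$ a.s.

\emph{(i)} If $|\rho|=1$ and $(V_n)$ has a conditional moment of order $>2$, the cost converges a.s. to $\sigma^2$, and
$$n\wh D_n\liml\frac1{\int_0^1W_s^2ds}\ \text{ if }\rho=1,\qquad n(4-\wh D_n)\liml\frac{1+2W_1^2}{\int_0^1W_s^2ds}\ \text{ if }\rho=-1.$$

\emph{(ii)} If $|\rho|>1$ and $(V_n)$ has conditional moments of all orders, the cost converges a.s. to $\sigma^2\rho^2$, and $\wh D_n\to(1-1/\rho)^2$ a.s.
\end{thm}

The first limit in (i) is the one arising in the unit root test of Sargan and Bhargava \cite{SB}. Rejecting $\rho=1$ when $n\wh D_n$ exceeds its $(1-\alpha)$-quantile therefore gives a closed loop test of asymptotic level $\alpha$ that needs no excitation. Under the assumptions above, it is consistent against every $\rho\notin\{0,1\}$.

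A controller that knows $\rho$ attains the cost $\sigma^2$. Our last result shows that the factor $\rho^2$ in (ii) is the unavoidable price of not knowing it.

\begin{thm}\label{T-LOW}
In \eqref{BPVMODEL}, let the $V_n$ be independent with law $\mathcal N(0,\sigma^2)$, and let $(x_n)$ be deterministic. Let each $U_n$ be any measurable function of $X_0,\dots,X_n$, which may depend on $\theta$ and $\sigma$ but not on $\rho$. Then, for Lebesgue almost every $\rho$,
$$\liminf_{n\to\infty}\frac1n\sum_{k=1}^n(X_k-x_k)^2\geq\sigma^2\max(1,\rho^2)\qquad\text{a.s.}$$
\end{thm}
\noindent{\bf Proof.} Both theorems are proved in Appendix C.\hfill$\square$

\section{Examples}

We take Gaussian noise, a known gain and $x_n=0$. The values below are exact consequences of the theorems.

Sampling a chain of integrators produces zeros outside the classical theory \cite{AHS}. For the double integrator, $A(z)=(1-z)^2$ and $B(z)=1+z$. The tracking is optimal and $\kappa=4$. For the triple integrator, $A(z)=(1-z)^3$ and $B(z)=1+4z+z^2$. The zero $\sqrt3-2$ is non-resonant, and the cost converges to $(7+4\sqrt3)\sigma^2$.

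For \eqref{BPVMODEL} with $|\rho|=1$, we have $\kappa=p+3$. If the disturbance is instead a seasonal random walk $\veps_n=\veps_{n-s}+V_n$, the enlarged model has orders $(p+s,s)$ and $\kappa=p+3s$. Finally, the explosive value $\rho=-1-\sqrt2$ gives $\wh D_n\to2$, which is normally read as absence of serial correlation.

\section*{Appendix A}
\begin{center}{\small PROOFS OF THE ALMOST SURE CONVERGENCE RESULTS}\end{center}
\renewcommand{\thesection}{\Alph{section}}
\setcounter{section}{1}\setcounter{equation}{0}

For a power series, $\|\cdot\|_1$ and $\|\cdot\|_2$ are the norms of its coefficients, and $\|\cdot\|_\infty$ is its supremum on the unit circle. In asymptotic statements, the positive constants $c$, $C$ and $\tau<1$ may depend on the sample path and change from line to line.

We use three standard facts, valid under a conditional moment of order $a>2$ (see \cite{Duflo}, \cite{LW82}). First, $V_n^2=O(n^\gamma)$ a.s. for every $\gamma>2/a$. Next, for any adapted $(y_n)$ and any adapted $(f_n)$ with values in $[0,1]$, almost surely
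\begin{equation}\label{SLLN}
\begin{gathered}
\sum_{k\leq n}y_kV_{k+1}=o\Bigl(\sum_{k\leq n}y_k^2\Bigr)+O(1),\\
\sum_{k\leq n}f_k(V_{k+1}^2-\sigma^2)=o\Bigl(\sum_{k\leq n}f_k\Bigr)+O(1).
\end{gathered}
\end{equation}
In particular, $n^{-1}\sum_{k\leq n}V_{k+i}V_{k+j}$ tends to $\sigma^2$ if $i=j$ and to $0$ otherwise. By truncation, the empirical covariances of two-sided filters of $(V_n)$ with geometrically decaying coefficients converge a.s. to their theoretical values.

Let $M_n=\wh\vt_0-\vt+\sum_{k<n}\Phi_kV_{k+1}$ and $f_n=g_n/(1+g_n)$. From \eqref{LS}, we have $\wh\vt_n-\vt=S_{n-1}^{-1}M_n$ and $Q_n=M_n^tS_{n-1}^{-1}M_n$. The rank one inversion formula gives the classical identity
\begin{equation}\label{ENERGY}
Q_{n+1}=Q_n+V_{n+1}^2-(1-f_n)(\pi_n+V_{n+1})^2.
\end{equation}
Together with \eqref{SLLN}, it yields the estimate of Lai and Wei \cite{LW82},
\begin{equation}\label{LW}
Q_{n+1}+(1+o(1))\sum_{k\leq n}(1-f_k)\pi_k^2=(\sigma^2+o(1))\sum_{k\leq n}f_k+O(1)\qquad\text{a.s.}
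\end{equation}
Moreover, $\sum_{k\leq n}f_k\leq\sum_{k\leq n}\log(1+g_k)=\log\det S_n$. These facts hold for any adapted regressors and any $M_0$. Identity \eqref{ENERGY} also holds with any positive definite matrix in place of $I_d$.

\medskip
\noindent{\bf Proof of Lemma \ref{L-KEY}.}
Put $\Phi_k=0$ for $k<0$, and
$$\Psi_k=B(R)\Phi_k,\qquad G_k=I_d+\sum_{i=0}^k\Psi_i\Psi_i^t,\qquad\gamma_k=\Psi_k^tG_{k-1}^{-1}\Psi_k.$$
Young's inequality gives $G_k\leq\|B\|_1^2S_k$. We have $\Phi_k=\Psi_k-\sum_{j\geq1}b_j\Phi_{k-j}$, and $\Phi_{k-j}^tS_{k-1}^{-1}\Phi_{k-j}\leq1$ for $j\geq1$. The triangle inequality therefore gives
\begin{equation}\label{GGAMMA}
g_k\leq2\|B\|_1^2(1+\gamma_k)\leq2\|B\|_1^2(1+\|\Psi_k\|^2).
\end{equation}

Fix $n$. Write $\omega=\omega_n$, $y_k=(\pi_k^*)^2$ and $m_k=\max(\omega,y_0,\dots,y_{k-1})$. By \eqref{ARX}, the entries of $\Psi_k$ are combinations of a bounded number of outputs, noises and initial values, with bounded coefficients. Recall that $X_i=x_i+V_i+\pi^*_{i-1}$. With known gain, it follows that $\|\Psi_k\|^2\leq Cm_k$ for $k\leq n$. With unknown gain, one entry also contains $(X_{k+1}-V_{k+1})/b$, so that
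$$\Psi_k=\Psi_k^-+b^{-1}\pi_k^*e,\qquad\|\Psi_k^-\|^2\leq Cm_k.$$
We claim that, for $\Lambda=C(\oQ_n/\eta_n)^2\geq2$ with $C$ large enough and all $k\leq n$,
\begin{equation}\label{THREE}
\|\Psi_k\|^2\leq\Lambda m_{k+1},\qquad y_k\leq\Lambda(1+\gamma_k),\qquad y_k\leq\Lambda m_k.
\end{equation}
The first bound has just been shown. The second follows from \eqref{PISTAR} and \eqref{GGAMMA}, and so does the third when the gain is known.

When the gain is unknown, put $b_k^*=e^t\vt_k^*$ and $\Delta_k=\vt-\vt_k^*$, so that $\Delta_k^tS_{k-1}\Delta_k\leq2\oQ_n$. Expanding $\pi_k^*=\Delta_k^t\Phi_k$ and using $\Delta_k^te=b-b_k^*$, we find
$$\Bigl|\frac{b_k^*}{b}\,\pi_k^*\Bigr|=\Bigl|\Delta_k^t\Psi_k^--\sum_{j\geq1}b_j\Delta_k^t\Phi_{k-j}\Bigr|\leq C(\oQ_nm_k)^{1/2}.$$
With $P_k=e^tS_{k-1}^{-1}e$, we have $|b_k^*|=|e^t\wh\vt_k|+\eta_k\sqrt{P_k}$ and $|b|\leq|e^t\wh\vt_k|+\sqrt{Q_kP_k}$. Hence $|b|\leq|b_k^*|(1+\sqrt{Q_k}/\eta_k)$, and the third bound follows.

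We now compare the growth of a burst with the growth of a determinant, in the spirit of \cite{Guo97}. Let $J=2d+4$, and suppose that $y_k>\omega\Lambda^J$ for some $k\leq n$. For $1\leq j\leq J$, let $k_j$ be the first time at which $y_k>\omega\Lambda^j$. Then $m_{k_j}\leq\omega\Lambda^j$, so $y_{k_j}\leq\omega\Lambda^{j+1}$ and the times $k_j$ are strictly increasing. By \eqref{THREE},
$$1+\gamma_{k_j}>\omega\Lambda^{j-1},\qquad\|\Psi_{k_j}\|^2\leq\omega\Lambda^{j+2}.$$
Since $G_{k_j-1}\geq I_d+\sum_{i<j}\Psi_{k_i}\Psi_{k_i}^t$, we obtain
$$\omega^J\Lambda^{J(J-1)/2}<\prod_{j=1}^J(1+\gamma_{k_j})\leq\det\Bigl(I_d+\sum_{j=1}^J\Psi_{k_j}\Psi_{k_j}^t\Bigr)\leq(\omega\Lambda^{J+3})^d.$$
This is impossible, because $J\geq d$ and $J(J-1)/2=d(J+3)+6$. So \eqref{KEY} holds. Finally, \eqref{ENERGY} gives $Q_n\leq Q_0+\sum_{k\leq n}V_k^2$, and the last assertion follows.\hfill$\square$

\medskip
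\noindent{\bf Proof of Theorem \ref{T-MAIN}.}
The explosive factor takes finitely many values. We fix one of them, still denoted by $K$, and work on the corresponding event. Let $r=\deg K$. The sequence $(\omega_n)$ is slow.

\smallskip
\emph{Step 1. The explosive coordinates.} Suppose that $r\geq1$. The Laurent coefficients of $1/K$ on the unit circle decay geometrically. Convolving them with the tempered sequence $K(R)U_n$ shows that $U_n$ differs by a tempered sequence from a solution of $K(R)E_n=0$. By the definition of $K$, no nonzero polynomial of lower degree annihilates $(E_n)$.

Let $\zeta_n$ consist of the first $r$ input entries of $\Phi_n$. Then $\zeta_n=F^nZ+O(n^c)$, where $F$ is the companion matrix of the recurrence and $Z$ is a cyclic vector of $F$. The eigenvalues of $F$ lie outside the closed unit disc, and $|\det F|=\mah(K)$. For $S_n^\zeta=I_r+\sum_{k\leq n}\zeta_k\zeta_k^t$, we get as in \cite{LW83}
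\begin{equation}\label{EXPL}
F^{-n}S_n^\zeta(F^{-n})^t=\sum_{j\geq0}F^{-j}ZZ^t(F^{-j})^t+O(\tau^n),
\end{equation}
and the limit is positive definite. Now $g_n$ is the maximum of $(v^t\Phi_n)^2/v^tS_{n-1}v$ over $v\neq0$. Restricting $v$ to the coordinates of $\zeta_n$ gives
\begin{equation}\label{GLOW}
1+g_n\geq\frac{\det S_n^\zeta}{\det S_{n-1}^\zeta}\geq\mah(K)^2-C\tau^n.
\end{equation}
The resulting bound on $1+g_n$ is trivial when $r=0$.

\smallskip
\emph{Step 2. The sequence $(Q_n)$ is slow.} If $r=0$, then $\Phi_n$ is tempered and \eqref{LW} gives $Q_n=O(\log n)$. Let $r\geq1$. Let $\xi_n$ consist of the output entries of $\Phi_n$ and of those values of $K(R)U$ that involve only entries of $\Phi_n$. This sequence is adapted, and it is tempered on our event. By Euclidean division, $(\xi_n,\zeta_n)$ is the image of $\Phi_n$ under a fixed invertible matrix.

Recall that $\sqrt{Q_n}$ is the maximum of $v^tM_n$ subject to $v^tS_{n-1}v\leq1$. For such a vector $v$, write $v^t\Phi_k=v_1^t\xi_k+v_2^t\zeta_k$ with $\|v_1\|+\|v_2\|\leq C$. Then $v_2^tS^\zeta_{n-1}v_2\leq Cn^c$, so $\|(F^{n-1})^tv_2\|\leq Cn^c$ by \eqref{EXPL}. Hence
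$$|v_2^t\zeta_k|\leq Cn^c\,\tau^{n-k}\qquad(0\leq k<n).$$
Take $m=n-\lceil C\log n\rceil$ with $C$ so large that, for large $n$, $|v_2^t\zeta_k|\leq1/n$ for all $k<m$. Then $v_1^t(I+\sum_{k<m}\xi_k\xi_k^t)v_1\leq C$. We split
$$v^tM_n=v^tM_0+v_1^t\sum_{k<m}\xi_kV_{k+1}+\sum_{k<m}v_2^t\zeta_kV_{k+1}+\sum_{m\leq k<n}v^t\Phi_kV_{k+1}.$$
The first and third terms are $O(1)$. The second is $O(\sqrt{\log n})$, by \eqref{LW} applied to the regressors $\xi_k$. The last is $O(\sqrt{\omega_n\log n})$, by the Cauchy-Schwarz inequality. These bounds are uniform in $v$, so $Q_n=O(\omega_n\log n)$.

By Lemma \ref{L-KEY}, the sequences $\pi_n^*$, $X_n$ and $\Psi_n$ are slow. So is $g_n$, by \eqref{GGAMMA}. We also claim that
\begin{equation}\label{SLOWPHI}
(KB_c)(R)\Phi_n\ \text{ is slow.}
\end{equation}
Indeed, this sequence is tempered, and its image under $B/(KB_c)$ is the slow sequence $\Psi_n$. The polynomial $B/(KB_c)$ has no zero on the unit circle, so the Laurent expansion of its inverse gives a slow solution of the same equation. The difference is a tempered solution of the homogeneous equation, and therefore tends to zero.

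\smallskip
\emph{Step 3. The least squares weights.} Put $w_n=S_{n-1}^{-1}\Phi_n$. Define a sequence $h_n$ by $h_{n,0}=1$ and $h_{n,j}=-w_n^t\Phi_{n-j}$ for $j\geq1$. Since $\pi_n=-w_n^tM_n$ and $g_n=w_n^tS_{n-1}w_n$,
\begin{equation}\label{WEIGHTS}
V_{n+1}+\pi_n=\sum_{j=0}^nh_{n,j}V_{n+1-j}-w_n^tM_0,\qquad\|h_n\|_2^2+\|w_n\|^2=1+g_n.
\end{equation}
Let $\chi$ be any real square summable filter with $\chi_0=1$. The scalar product of $\chi$ and $h_n$ is $1+g_n-w_n^t\chi(R)\Phi_n$. This gives the identity
\begin{equation}\label{SZEGO}
1+g_n+\|h_n-\chi\|_2^2+\|w_n\|^2=\|\chi\|_2^2+2w_n^t\,\chi(R)\Phi_n.
\end{equation}
We shall choose $\chi$ among the multiples of $KB_c$, with a norm close to the infimum $\mah(K)$ given by Szeg\H{o}'s theorem. For $\ell\geq2$, let
$$B_\ell(z)=B_c\bigl((1-1/\ell)z\bigr),\qquad\chi=\frac{KB_c}{K^*B_\ell}=H\,\frac{B_c}{B_\ell}.$$
Each linear factor of $B_c/B_\ell$ has the form $1-\psi$ with $\|\psi\|_\infty\leq1$ and $\|\psi\|_2\leq\ell^{-1/2}$. Hence, uniformly in $\ell$,
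\begin{equation}\label{BELL}
\|B_c/B_\ell\|_\infty\leq2^q,\qquad\|B_c/B_\ell-1\|_2\leq C\ell^{-1/2},\qquad\|1/B_\ell\|_1\leq\ell^q.
\end{equation}
Fix a small $\delta>0$. We have $\|\chi-H\|_2\leq C\ell^{-1/2}$ and $\|H\|_2=\mah(K)$. By \eqref{SLOWPHI}, $\|\chi(R)\Phi_k\|\leq C\ell^qn^\delta$ for $k\leq n$. Thus \eqref{GLOW} and \eqref{SZEGO} give, for $k\leq n$,
$$\|h_k-H\|_2^2\leq C\bigl(\ell^{-1/2}+\tau^k+\ell^qn^\delta\|w_k\|\bigr).$$
As observed in \cite{GC}, the numbers $\|w_k\|^2/(1+g_k)=\operatorname{tr}(S_{k-1}^{-1}-S_k^{-1})$ have sum at most $d$. Since $g_k$ is slow, $\sum_{k\leq n}\|w_k\|^2$ is slow, and $\sum_{k\leq n}\|w_k\|=O(n^{1/2+\delta})$. Choosing $\ell=n^{1/(2q+1)}$, we conclude that there is $\beta>0$ with
\begin{equation}\label{HCVG}
\sum_{k\leq n}\bigl(\|h_k-H\|_2^2+\|w_k\|^2\bigr)=O(n^{1-\beta}).
\end{equation}

\smallskip
\emph{Step 4. Conclusion.} Take $J=\lceil C\log n\rceil$ such that $\sum_{j>J}|H_j|\leq1/n$. For $J<k\leq n$, \eqref{WEIGHTS} shows that $V_{k+1}+\pi_k-H(R)V_{k+1}$ equals
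$$\sum_{j=1}^J(h_{k,j}-H_j)V_{k+1-j}-w_k^tM_{k-J}-\sum_{j>J}H_jV_{k+1-j}.$$
The square of the first term is at most $J\omega_n\|h_k-H\|_2^2$, and that of the last is at most $\omega_n/n^2$. For the middle term,
\begin{align*}
(w_k^tM_{k-J})^2&\leq Q_{k-J}\,w_k^tS_{k-J-1}w_k=Q_{k-J}\Bigl(\|w_k\|^2+\sum_{j>J}h_{k,j}^2\Bigr)\\
&\leq\oQ_n\bigl(\|w_k\|^2+2\|h_k-H\|_2^2+2n^{-2}\bigr).
\end{align*}
The indices $k\leq J$ make a slow contribution. Hence \eqref{HCVG} gives
$$\sum_{k\leq n}\bigl(V_{k+1}+\pi_k-H(R)V_{k+1}\bigr)^2=O(n^{1-\beta/2}).$$
By \eqref{WEIGHTS} and \eqref{HCVG}, $\sum_{k\leq n}g_k=O(n)$. So $\sum_{k\leq n}(\pi_k^*-\pi_k)^2=o(n)$ by \eqref{PISTAR}, and \eqref{ALLPASS} follows. Since $|H|=\mah(K)$ on the unit circle, the empirical autocovariances of $H(R)V_k$ converge to those of a white noise with variance $\sigma^2\mah(K)^2$. This proves the remaining assertions.\hfill$\square$

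\medskip
\noindent{\bf Proof of Theorem \ref{T-K}.}
Fix a value $K\neq B_u$ of the explosive factor and a zero $z_0$ of $B_u/K$. We show that the corresponding event is null. Let $\wt B(z)=B(z)/(1-z/z_0)$ and $t_n=b\wt B(R)U_{n-1}$. This complex sequence is adapted, and by \eqref{ARX} it satisfies, for large $n$,
$$t_n-t_{n-1}/z_0=A(R)X_n-V_n.$$
On our event, $(t_n)$ is tempered because $K$ divides $\wt B$. As $|z_0|<1$, we can solve the recurrence backwards:
$$t_n=-\sum_{j\geq1}z_0^j\bigl(A(R)X_{n+j}-V_{n+j}\bigr).$$
Let $G=AH-1$. By \eqref{ALLPASS},
$$A(R)X_n-V_n=G(R)V_n+A(R)x_n+\nu_n,\qquad\sum_{k\leq n}\nu_k^2=o(n).$$
In particular $\sum_{k\leq n}|t_k|^2=O(n)$, so $n^{-1}\sum_{k\leq n}t_kV_{k+1}\to0$ by \eqref{SLLN}.

We compute the same limit from the series for $t_k$. The contribution of $\nu$ vanishes by the Cauchy-Schwarz inequality. That of $x$ vanishes for the same reason if $\sum_{k\leq n}x_k^2=o(n)$, and by \eqref{SLLN} if $x$ is deterministic. The contribution of $G(R)V$ converges to
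$$-\sigma^2\sum_{j\geq1}z_0^jG_{j-1}=-\sigma^2z_0G(z_0).$$
If the event had positive probability, we would get $G(z_0)=0$, that is, $A(z_0)K(z_0)=K^*(z_0)$. This contradicts \eqref{NR}. Hence $K=B_u$ a.s., and $\mah(B_u)=\mah(B)$.\hfill$\square$

\section*{Appendix B}
\begin{center}{\small PROOFS OF THE LOGARITHM LAW RESULTS}\end{center}
\setcounter{section}{2}\setcounter{equation}{0}\setcounter{lem}{0}

\noindent{\bf Proof of Theorem \ref{T-OPT}.}
Here $K=1$, so $\Phi_n$ is tempered. Thus $\log\det S_n=O(\log n)$, and $\oQ_n=O(\log n)$ by \eqref{LW}. There are $O(\log n)$ indices $k\leq n$ with $g_k>1$, and for these we use \eqref{KEY}. For the others, \eqref{PISTAR} gives $(\pi_k^*)^2\leq4\oQ_nf_k$, so they contribute $O(\log^2n)$. Finally, $\omega_n=O(n^\gamma)$ for some $\gamma<1$.\hfill$\square$

\medskip
For a polynomial $P$ of degree less than $d$ and for $\ell\geq2$, define
$$[P]_\ell^2=\|P\|_2^2+\sum_\lambda\sum_{i=0}^{m_\lambda-1}\ell^{\,2(m_\lambda-i)-1}|P^{(i)}(\lambda)|^2.$$

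\begin{lem}\label{L-NORM}
Assume that $B_u=1$. Uniformly in $P$ and $\ell$,
$$c[P]_\ell\leq\|P/B_\ell\|_2\leq C[P]_\ell,\qquad\|P/B_\ell\|_\infty^2\leq C\ell\,[P]_\ell^2.$$
Moreover, the sum of the squared moduli of the Taylor coefficients of $P/B$ of order at most $\ell$ is bounded by $C[P]_\ell^2$.
\end{lem}

\noindent{\bf Proof.}
On the unit circle, $|B_\ell(z)|$ is comparable to $\prod_\lambda(\ell^{-1}+|z-\lambda|)^{m_\lambda}$. Near $\lambda$, Taylor's formula gives
$$|P(z)|\leq\sum_{i<m_\lambda}|P^{(i)}(\lambda)||z-\lambda|^i+C\|P\|_2|z-\lambda|^{m_\lambda},$$
and both upper bounds on $P/B_\ell$ follow.

For the lower bound, we have $\|P\|_2\leq C\|P/B_\ell\|_2$ since $B_\ell$ is bounded. Next, restrict the integral to the arc $z=\lambda e^{it/\ell}$, $0\leq t\leq1$, where $|B_\ell|\leq C\ell^{-m_\lambda}$. Write $P$ as a polynomial in $\ell(z/\lambda-1)$. The rescaled arcs form a compact family of nondegenerate curves. By equivalence of norms, the integral of $|P|^2$ over the arc is thus at least $c\,\ell^{-1}\sum_i\ell^{-2i}|P^{(i)}(\lambda)|^2$.

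For the last assertion, expand $P/B$ in partial fractions. The coefficient of $(1-z/\lambda)^{-j}$ is a fixed combination of the $P^{(i)}(\lambda)$ with $i\leq m_\lambda-j$, and the $k$-th Taylor coefficient of this fraction is $O(k^{j-1})$. The remaining terms have coefficients $O(\|P\|_2\tau^k)$.\hfill$\square$

\medskip
\noindent{\bf Proof of Theorem \ref{T-LOG}.}
For $v\in\mathbb R^d$, write $v^t\Phi_n=v_X(R)X_n+v_U(R)U_{n-1}$ with $\deg v_X<p$ and $\deg v_U<q$. Put
$$P_v=Bv_X+(A-1)v_U.$$
Controllability says that the Sylvester map $v\mapsto P_v$ is a bijection onto the real polynomials of degree less than $d$. Let $u_n=X_n-V_n$. By \eqref{ARX}, for large $n$,
\begin{equation}\label{VPSI}
v^t\Psi_n=P_v(R)V_n+(P_v+v_U)(R)u_n.
\end{equation}

\smallskip
\emph{Step 1. Proof of \eqref{RATE}.} By \eqref{OPT}, $\sum_{k\leq n}u_k^2=o(n)$. So \eqref{VPSI} gives $v^tG_nv/n\to\sigma^2\|P_v\|_2^2$, whence $\lambda_{\min}(S_n)\geq cn$ for large $n$. As $Q_n=O(\log n)$, the first part of \eqref{RATE} follows.

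Fix $\ell$ and apply \eqref{SZEGO} with $\chi=B_c/B_\ell$. The vector $\chi(R)\Phi_n$ is the image of $\Psi_n$ under the stable filter $1/(B_sB_\ell)$, so it is $o(\sqrt n)$ by \eqref{KEY}. Also $\|w_n\|^2\leq Cg_n/n$. Therefore $g_n\leq\|\chi\|_2^2-1+o(\sqrt{g_n})$. Letting $n\to\infty$ and then $\ell\to\infty$, we deduce from \eqref{BELL} that $g_n\to0$. Now \eqref{LW} becomes
\begin{equation}\label{LW2}
Q_{n+1}+(1+o(1))\sum_{k\leq n}\pi_k^2=(\sigma^2+o(1))\log\det S_n\qquad\text{a.s.}
\end{equation}
This proves the second part of \eqref{RATE}. From now on we assume that $\sum_{k\leq n}x_k^2$ is slow, so that $\sum_{k\leq n}u_k^2$ is slow.

\smallskip
\emph{Step 2. The size of $S_n$.} Let $\Gamma_n$ be the deterministic matrix of the quadratic form $v\mapsto n[P_v]_n^2$. The linear forms $P\mapsto P^{(i)}(\lambda)$, $i<m_\lambda$, are independent, and $\sum_{i<m}(2(m-i)-1)=m^2$. Hence $\det\Gamma_n$ is comparable to $n^\kappa$. Moreover, $\Gamma_n\leq\Gamma_N\leq(N/n)^{2q}\Gamma_n$ for $N\geq n$. We prove that, for every $\delta>0$, almost surely for large $n$,
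\begin{equation}\label{SAND}
n^{-\delta}\Gamma_n\leq S_n\leq n^\delta\Gamma_n.
\end{equation}
By monotonicity, it is enough to consider $n=2^j$.

In this step only, extend $X$ and $U$ by zero before their initial values, and let $\Phi_k$ and $u_k$ be defined accordingly for $k<0$. Then \eqref{ARX} holds at all times, up to a deterministic finitely supported term $\iota$. Hence
\begin{equation}\label{DECO}
v^t\Phi_k=\frac{P_v}{B}(R)V_k+\frac{P_v+v_U}{B}(R)u_k+\frac{v_U}{B}(R)\iota_k.
\end{equation}
At each zero $\lambda$ of $B_c$, we have $A(\lambda)\neq1$, and $P_v-(A-1)v_U$ vanishes to order at least $m_\lambda$. So for $i<m_\lambda$, $v_U^{(i)}(\lambda)$ is a fixed combination of the $P_v^{(j)}(\lambda)$ with $j\leq i$. Since also $\|v\|\leq C\|P_v\|_2$, we get $[v_U]_\ell\leq C[P_v]_\ell$ uniformly in $\ell$.

For the upper bound, we use the last assertion of Lemma \ref{L-NORM}. By Young's inequality, the sum of squares over $k\leq n$ of the last two terms of \eqref{DECO} is at most a slow sequence times $v^t\Gamma_nv$. Write the first term as $v^t\Phi_k^0$. Then $\dE\operatorname{tr}(\Gamma_n^{-1}\sum_{k\leq n}\Phi_k^0(\Phi_k^0)^t)\leq C$. Markov's inequality and the Borel-Cantelli lemma give the upper bound in \eqref{SAND}.

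For the lower bound, take $\ell=n^{1-\delta}$ with $0<\delta<1$, and apply the causal filter $B/B_\ell$ to \eqref{DECO}. This filter is uniformly bounded on the unit circle by \eqref{BELL}. With $F_v=P_v/B_\ell$, we obtain
\begin{equation}\label{LOWER}
C\,v^tS_nv\geq\sum_{k\leq n}\Bigl(F_v(R)V_k+\frac{P_v+v_U}{B_\ell}(R)u_k+\frac{v_U}{B_\ell}(R)\iota_k\Bigr)^2.
\end{equation}
Normalize $v$ by $\|F_v\|_2=1$. By Lemma \ref{L-NORM}, the sum of squares of the last two terms is $O(\ell n^{\delta/2})=o(n)$, uniformly in $v$. Let $T$ be the lower triangular Toeplitz matrix of order $n$ associated with $F_v$, and let $\Omega=T^tT$. Then
$$\sum_{k=1}^n(F_v(R)V_k)^2=\sum_{i=1}^n\Omega_{ii}V_i^2+2\sum_{i<j}\Omega_{ij}V_iV_j.$$
The $k$-th coefficient of $F_v$ is $O((k+1)^qe^{-k/\ell})$. So $\Omega_{ii}\geq1-o(1)$ uniformly for $i\leq n/2$, and the first sum is eventually at least $\sigma^2n/3$.

In the second sum, the products $V_iV_j$ are orthogonal. Its second moment is therefore at most
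$$2\sigma^4\operatorname{tr}(\Omega^2)\leq2\sigma^4n\|F_v\|_\infty^2\leq Cn\ell.$$
This sum is a quadratic form in $v$. By polarization, the same moment bound holds for its entries in a basis that is orthonormal for $v\mapsto\|F_v\|_2$. Chebyshev's inequality and the Borel-Cantelli lemma show that it is a.s. $o(n)$ along $n=2^j$, uniformly in $v$. Thus \eqref{LOWER} gives
$$v^tS_nv\geq cn[P_v]_\ell^2\geq cn^{-2q\delta}\,v^t\Gamma_nv.$$
As $\delta$ is arbitrary, \eqref{SAND} holds. In particular, $\log\det S_n\sim\kappa\log n$ a.s.

\smallskip
\emph{Step 3. We have $Q_n=o(\log n)$ a.s.} Fix $0<\delta<1$, and set
$$N_j=\lceil\exp((1+\delta)^j)\rceil,\qquad L_j=d(2q+4)\,\delta\,(1+\delta)^j.$$
For each $j$, define $\wt Q_k$, $\wt f_k$ and $\wt\pi_k$ from the same $M_k$ and $\Phi_k$, with $S_k$ replaced by $S_k+N_j^{-\delta}\Gamma_{N_j}$. By \eqref{SAND}, almost surely for large $j$,
$$Q_n\leq2\wt Q_n\quad(N_j<n\leq N_{j+1}),\qquad\sum_{k\leq N_{j+1}}\wt f_k\leq L_j.$$
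The second bound comes from the ratio of the final and initial determinants. Identity \eqref{ENERGY} gives
$$\wt Q_n\leq\|M_0\|^2+\sigma^2\sum_{k<n}\wt f_k+\sum_{k<n}\wt f_k(V_{k+1}^2-\sigma^2)+\Bigl(Z_n-\frac{\langle Z\rangle_n}{4\sigma^2}\Bigr),$$
where $Z_n=-2\sum_{k<n}(1-\wt f_k)\wt\pi_kV_{k+1}$ and $\langle Z\rangle$ is its predictable quadratic variation.

The inequality of Dubins and Savage \cite{DS} states that, for $s,t>0$,
$$\dP\bigl(Z_n\geq s+t\langle Z\rangle_n\text{ for some }n\bigr)\leq(1+st)^{-1}.$$
So the last bracket ever exceeds $L_j$ with probability at most $4\sigma^2/L_j$.

For the other martingale, let $a\in(2,4]$ be an admissible moment order and let $m$ be an integer. Multiply its $k$-th increment by the indicator of the $\cF_k$-measurable event on which $\sum_{i\leq k}\wt f_i\leq L_j$ and $\dE[|V_{k+1}|^a|\cF_k]\leq m$. By Burkholder's inequality with exponent $a/2$ (see \cite{HH}), the resulting martingale ever exceeds $L_j$ with probability at most $C_mL_j^{1-a/2}$.

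Both probabilities are summable in $j$, and $m$ is arbitrary. Hence, almost surely for large $j$, we have $\wt Q_n\leq\|M_0\|^2+(\sigma^2+2)L_j$ for all $n\leq N_{j+1}$. It follows that
$$\limsup_{n\to\infty}\frac{Q_n}{\log n}\leq2(\sigma^2+2)\,d(2q+4)\,\delta\qquad\text{a.s.}$$
Letting $\delta\to0$ completes this step. Steps 2 and 3, inserted in \eqref{LW2}, prove \eqref{LOGLAW}.\hfill$\square$

\section*{Appendix C}
\begin{center}{\small PROOFS OF THE DURBIN-WATSON STATISTIC RESULTS}\end{center}
\setcounter{section}{3}\setcounter{equation}{0}

\noindent{\bf Proof of Theorem \ref{T-DW}.}
Since $A(1/\rho)=0$, the plant is controllable and non-resonant. For $1\leq k\leq n$, we have $\wh\veps_k=\veps_k-(\wh\theta_n-\theta)^t\varphi_{k-1}$.

(i) By \eqref{RATE} and \eqref{SLLN}, the cost tends to $\sigma^2$ and $\sum_{k\leq n}(\wh\veps_k-\veps_k)^2=O(\log n)$ a.s. Hence
$$\lim_{n\to\infty}\frac1n\sum_{k=1}^n(\wh\veps_k-\rho\,\wh\veps_{k-1})^2=\sigma^2\qquad\text{a.s.}$$
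The sequence $(\rho^k\veps_k)$ is a martingale with increments $\rho^kV_k$. The functional central limit theorem for martingales \cite{HH} then gives
$$\Bigl(\frac{\wh\veps_n^{\,2}}n,\ \frac1{n^2}\sum_{k=0}^n\wh\veps_k^{\,2}\Bigr)\liml\sigma^2\Bigl(W_1^2,\ \int_0^1W_s^2ds\Bigr).$$
This settles the case $\rho=1$. For $\rho=-1$, we use in addition the identity
$$(4-\wh D_n)\sum_{k=0}^n\wh\veps_k^{\,2}=\sum_{k=1}^n(\wh\veps_k+\wh\veps_{k-1})^2+2\wh\veps_0^{\,2}+2\wh\veps_n^{\,2}.$$

(ii) Theorem \ref{T-K} gives the cost and shows that $K=B$ a.s. The sequence $(X_n)$ is tempered, so \eqref{BPVMODEL} and Step 1 of the proof of Theorem \ref{T-MAIN} give $\veps_k=Z\rho^k+O(k^c)$ with $Z\neq0$. Since $\|\wh\vt_n-\vt\|^2\leq Q_n$, the sequence $(\wh\theta_n)$ is tempered. Thus $\wh\veps_k=Z\rho^k+O(n^c)$ uniformly in $k\leq n$. Summing the geometric series, we get $\wh D_n\to(\rho-1)^2/\rho^2$.\hfill$\square$

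\medskip
\noindent{\bf Proof of Theorem \ref{T-LOW}.}
We use Bayesian embedding, as in \cite{Kumar}. Give $\rho$ the law $\mathcal N(0,\sigma^2)$, independently of the noise, and let $\mathcal G_n=\sigma(\veps_0,\dots,\veps_n)$. Given $\mathcal G_n$, the parameter $\rho$ is Gaussian with variance $\sigma^2/(1+\sum_{k<n}\veps_k^2)$. By induction, $X_n$ and $U_n$ are $\mathcal G_n$-measurable. Therefore
$$X_{n+1}-x_{n+1}=\mu_n+\sigma\alpha_n\xi_{n+1},\qquad\alpha_n^2=1+\frac{\veps_n^2}{1+\sum_{k<n}\veps_k^2},$$
where $\mu_n$ is $\mathcal G_n$-measurable and $\xi_{n+1}$ is standard Gaussian and independent of $\mathcal G_n$.

For an integer $m\geq1$, put $\beta_n=\min(m,\alpha_n)$ and $\nu_n=\mu_n\beta_n/\alpha_n$. By \eqref{SLLN}, almost surely
$$\sum_{k<n}(X_{k+1}-x_{k+1})^2\geq\sum_{k<n}(\nu_k+\sigma\beta_k\xi_{k+1})^2\geq\sigma^2\sum_{k<n}\beta_k^2-o(n).$$
We always have $\alpha_n\geq1$. For fixed $|\rho|>1$, the sequence $\rho^{-n}\veps_n$ converges a.s. to a nondegenerate Gaussian variable, so $\alpha_n^2\to\rho^2$. Letting $m\to\infty$ proves the inequality almost surely under the joint law of $\rho$ and the noise. Fubini's theorem concludes.\hfill$\square$

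\end{document}
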